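# Optimal scalar feedback for minimizing smooth strongly convex finite sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bajović, Jakovetić, Krejić and Krklec Jerinkić proposed a master-worker protocol for finite sums in which the master cannot call on individual workers. It broadcasts a single probability. The workers redraw their states, active or idle, when this probability changes, and keep them otherwise. We determine, up to logarithmic factors, the worst-case cost of the best method under this protocol. We assume that the $N$ components are smooth and strongly convex, and that each reply carries the label of its sender. The answer is an explicit formula, valid for every list of component smoothness constants and every price of a round relative to a message. One algorithm attains it without knowing any smoothness or convexity constant. The matching lower bound covers all randomized methods in sufficiently high dimension, when the relative gradient tolerance is at most half the inverse condition number. If the smoothness constants are equal, feedback saves at most logarithmic factors. For every fixed $j$, however, there is a class with $j$ poorly conditioned workers on which the optimal cost is $N^{2-2/(2j+1)}$, up to logarithms. On the same class the cost is $N^2$ without feedback, $N^2$ without the ability to keep a sample, and $N$ for a master that can address the workers.

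**Key words:** Variable sample methods; Feedback; Parallel algorithms; Oracle complexity; Lower bounds.

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

where the component $f_i$ is held by worker $i$ and a master coordinates the computation.

Variable sample methods for (1) evaluate only some of the components at each iteration. The sample size may follow a schedule fixed in advance [7], or respond to what the method observes [4, 6, 13]. Reference [3] adapts the second approach to parallel systems by reducing the control of the sample to one broadcast number $p_k$. When $p_k$ changes, each worker becomes active with probability $p_k$. When it does not change, the sample is held. That paper proves convergence of a line search method under this protocol and reports numerical savings over predetermined schedules. It does not settle what feedback can gain, or what is lost by giving up direct access to the workers.

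The complexity of (1) is well understood when the master chooses the components it evaluates. For $L$-smooth, $\mu$-strongly convex components, about $N+\sqrt{NL/\mu}$ gradients are necessary and sufficient [1, 20]. With individual constants $L_i$, the count is $N+\sum_i\sqrt{L_i/(N\mu)}$, up to logarithms [19]. Restricted access has also been studied. Reference [2] hides the indices of the components, and [10] assigns different prices to arbitrary and random selection. References [9, 11, 21] obtain savings by keeping or reusing a sample. To our knowledge, no tight bound for unequal $L_i$ is known for a master that can only draw a uniform sample or hold it.

We give such a bound for the protocol of [3]. Let $L_1\ge\dots\ge L_N$ be the smoothness constants, defined precisely in Assumption A1 below, and let $\mathcal N=\{1,\dots,N\}$. For $G\subseteq\mathcal N$ put

$$\kappa_i=\frac{L_i}{N\mu},\qquad \kappa(G)=\sum_{i\in G}\kappa_i,\qquad \tau(G)=\sqrt{1+\kappa(G)},$$

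and abbreviate

$$R=\tau(\mathcal N),\qquad T=\tau(\{1\}),\qquad \tau_{j,m}=\tau(\{j+1,\dots,j+m\}\cap\mathcal N).$$

Thus $R^2$ bounds the condition number of $f$. Suppose that a round costs $s\ge1$ plus the number of active workers. Define

$$\Phi_0=sR+NT,\qquad \Phi_{j,m}=\Big(s+\frac Nm\Big)\big(R+m^j\tau_{j,m}\big),\qquad \Phi=\min\Big\{\Phi_0,\ \min_{\substack{1\le j<N\\ 1\le m\le N}}\Phi_{j,m}\Big\}. \tag{2}$$

Our results, all under Assumption A1 and with labelled replies, are the following.

- One algorithm, given only $N$, $s$ and the tolerance, has expected cost $\Phi$ up to logarithmic factors (Theorem 3.3).
- In high dimension, and for relative gradient tolerance at most $1/(2R^2)$, no method improves on $\Phi$ by more than logarithmic factors, even if it knows $\mu$ and all the $L_i$ (Theorem 3.6).
- Under the same conditions, removing either the feedback or the holding of samples raises the optimal cost to $\Phi_0$. This can exceed $\Phi$ by a power of $N$ (Section 4).

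The expression $\Phi_{j,m}$ describes a strategy. A round with $p=1/m$ costs about $s+N/m$. It takes $m^j$ draws to obtain a sample containing the $j$ least smooth workers. The master then holds this sample, which represents every other worker well except the next $m$. Because of those $m$ workers, the sample must be renewed about $\tau_{j,m}$ times. The samples are held for about $R$ rounds in total.

The algorithm uses several known tools: accelerated proximal point iterations [8, 15], models corrected by a full gradient [12, 17], unequal evaluation frequencies as in gradient sliding [14], and the stability argument of [5], applied to minibatch proximal steps in [18]. The upper bound $\Phi_0$ is essentially the minibatch bound of [1], and we include a short proof for completeness. The lower bound builds on the randomly rotated chains of [20]. The new elements are the formula (2), a feedback rule that attains it, and a chain whose links are shared by groups of workers of all sizes.

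**Paper organization.** Section 2 specifies the protocol and the algorithm. Section 3 proves the upper and lower bounds. Section 4 compares the sampling schemes, and Section 5 concludes.

Throughout, $\tilde O$ and $\tilde\Theta$ hide absolute constants and absolute powers of $\log(2\Phi/\varepsilon)$, where $\varepsilon$ is the tolerance.

## 2 Model and algorithm

The following is the first-order form of the strong convexity assumption in [3], with a separate constant for each worker.

**A 1.** *There are $\mu>0$ and $L_1\ge\dots\ge L_N\ge0$ such that each function $f_i-\frac\mu2\|\cdot\|^2$ is convex and has an $L_i$-Lipschitz gradient.*

The ordering is only a convention for the analysis, and our algorithm does not use it. Under A1, $f$ is $\mu$-strongly convex and $\mu R^2$-smooth. We denote its minimizer by $x^*$ and start from the origin. For $0<\varepsilon\le1/2$, a point $x$ is an *$\varepsilon$-solution* if $\|\nabla f(x)\|\le\varepsilon\|\nabla f(0)\|$.

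In *round* $k$ the master broadcasts a point $x_k$ and a number $p_k\in[0,1]$. If $k=1$ or $p_k\ne p_{k-1}$, a new sample $\mathcal N_k$ is *drawn*: it contains each worker independently with probability $p_k$. Otherwise the sample is *held*, so $\mathcal N_k=\mathcal N_{k-1}$. Every $i\in\mathcal N_k$ then returns its label, $f_i(x_k)$ and $\nabla f_i(x_k)$. The round costs

$$s+|\mathcal N_k|.$$

This is the cost $\mathcal C_{\rm comp}+r\,\mathcal C_{\rm comm}$ of an outer iteration in [3], measured in units of $r(n+1)$, with $s=1+1/r$.

Between rounds, the master may broadcast trial points and collect function values from the currently active workers, as in a line search. We charge $1/2$ per trial point, which is no more than [3] charges. Our algorithm does not use trial points, but the lower bounds allow them.

A *method* is any measurable, possibly randomized rule for choosing these actions, stopping, and returning a point. It is *predetermined* if the sequence $(p_k)$ is chosen before the run. It is *memoryless* if every round draws a new sample. In both cases the points and the stopping time may depend on the replies.

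A *full round* has $p_k=1$. A new draw with an unchanged probability is obtained by inserting a round with $p=0$. This at most doubles the cost, and we leave such rounds implicit.

Since $T\le R$ and $\Phi_{j,m}\ge sR+Nm^{j-1}$, we have

$$sR+N\le\Phi\le\Phi_0\le(s+N)R. \tag{3}$$

Together with $\Phi_{j,1}\ge(s+N)R$, the same inequalities show that

$$\Phi_{j,m}<\Phi_0\quad\Longrightarrow\quad m\ge2\ \text{ and }\ j\le1+\log_2R. \tag{4}$$

We now describe the algorithm. Its basic operation is the accelerated iteration of [16]. For a function $\varphi$ and constants $0<\alpha\le\beta$, it maps $(x,z)$ to $(x^+,z^+)$ by

$$\theta=\sqrt{\frac\alpha\beta},\qquad u=\frac{x+\theta z}{1+\theta},\qquad x^+=u-\frac1\beta\nabla\varphi(u)+\xi,\qquad z^+=x+\frac{x^+-x}\theta. \tag{5}$$

Here $\xi$ is an error term, which is zero for the exact iteration. Starting from $w$ means setting $x=z=w$.

Algorithms 1 and 2 use $\mu$ and four parameters: integers $j\ge0$ and $m\ge1$, and numbers $\sigma,\rho\ge1$. Algorithm 3 searches for all five. Put

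$$\Lambda=\mu\sigma^2,\qquad \lambda=256(j+1)\Lambda,\qquad M=\lambda+\mu\rho^2,\qquad q=\sqrt{\frac\lambda M},\qquad h=\Big\lceil\frac2q\ln\frac{160}{q^4}\Big\rceil .$$

Let $g_i=(f_i-\frac\mu2\|\cdot\|^2)/N$. This function is convex and $\mu\kappa_i$-smooth. Relative to a current point $w$, define

$$B_i(x)=g_i(x)-g_i(w)-\nabla g_i(w)^T(x-w)\ \ge 0.$$

The subproblems have the form $F=f+\frac\lambda2\|\cdot-y\|^2$. For a sample $S$ and weights $a_i\ge0$ that vanish outside $S$, the sampled model of $F$ is

$$F_S(x)=F(w)+\nabla F(w)^T(x-w)+\frac{\lambda+\mu}2\|x-w\|^2+\sum_i a_iB_i(x). \tag{6}$$

If all $N$ weights equal $1$, then $F_S=F$. After a full round at $w$, the master can evaluate $\nabla F_S(x)$ with one round in which $S$ is active.

**ALGORITHM 1.** *One step on a subproblem*

**S0** Inputs: $F$, a point $w$, and a list $\mathcal H$ of flagged workers.

**S1** Make a full round at $w$.

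**S2** If $j=0$, perform $h$ iterations (5) from $w$ with $\varphi=F$ and $(\alpha,\beta)=(\lambda,M)$. In each of them, draw a new sample $S$ with $p=q$, set $a_i=1/q$ on $S$, and use $\nabla F_S(u)$ in place of $\nabla F(u)$.

**S3** If $j\ge1$, draw samples with $p=1/m$ until the sample $S$ contains $\mathcal H$. Set $a_i=1$ on $\mathcal H$ and $a_i=m$ on $S\setminus\mathcal H$. Hold $S$ and perform $h$ exact iterations (5) from $w$ with $\varphi=F_S$ and $(\alpha,\beta)=(\lambda,4M)$.

**S4** Let $w^+$ be the last iterate $x$, and make a full round at $w^+$. If $j\ge1$, add to $\mathcal H$ every worker for which $B_i(w^+)>\frac\Lambda2\|w^+-w\|^2$.

**S5** Replace $w$ by $w^+$ if $F(w^+)\le F(w)$.

The feedback is in S3 and S4. A worker whose function rises too far above its linearization is flagged. From then on, the master holds only samples that contain that worker.

**ALGORITHM 2.** *The outer loop with given parameters*

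**S0** Set $x=z=0$, $\mathcal H=\emptyset$ and $\theta=\sqrt{\mu/(2\lambda)}$.

**S1** Set $y=(x+\theta z)/(1+\theta)$, $F=f+\frac\lambda2\|\cdot-y\|^2$ and $w=y$.

**S2** Apply Algorithm 1 at least once, and repeat it until $\|\nabla F(w)\|\le\frac16\theta^2q^2\|\nabla F(y)\|$.

**S3** If $w$ is an $\varepsilon$-solution, return it. Otherwise set $z=x+(w-x)/\theta$, then $x=w$, and go to S1.

The gradients needed in both tests are available from the full rounds.

**ALGORITHM 3.** *The complete method*

**S0** Inputs: $N$, $s$, $\varepsilon$. Make full rounds at $0$ and at a unit vector $e$. Set $\nu=\|\nabla f(e)-\nabla f(0)\|$ and $l=\lceil\log_2(s+N)\rceil$.

**S1** Go through all tuples $(\mu',j,m,\sigma,\rho)$ in which $0\le j\le l$, $m\le N$, and each of $\nu/\mu'$, $m$, $\sigma$, $\rho$ is a power of two in $[1,4^l]$. For each tuple, run Algorithm 2 with $\mu'$ in place of $\mu$, and abandon the run once its cost exceeds $2^l$. If a run returns a point, return that point and stop.

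**S2** Increase $l$ by one and go to S1.

## 3 Convergence analysis

### 3.1 Upper bound

We use two standard facts about a convex $\beta$-smooth function $\psi$. First,

$$\|\nabla\psi(x)-\nabla\psi(x')\|^2\le2\beta\big(\psi(x)-\psi(x')-\nabla\psi(x')^T(x-x')\big). \tag{7}$$

Second, if $\psi\ge0$, then $\|\nabla\psi\|^2\le2\beta\psi$, and hence

$$\big|\sqrt{\psi(x)}-\sqrt{\psi(x')}\big|\le\sqrt{\beta/2}\,\|x-x'\|. \tag{8}$$

**Lemma 3.1.** *Let $\varphi$ be $\alpha$-strongly convex and $\beta$-smooth, with minimizer $\bar x$. Let $\Psi=\varphi(x)-\varphi(\bar x)+\frac\alpha2\|z-\bar x\|^2$, and let $\Psi^+$ be its value after (5). Then*

$$\sqrt{\Psi^+}\le\sqrt{(1-\theta)\Psi}+\sqrt\beta\,\|\xi\|.$$

*If $\xi$ is random with mean zero, then $E\Psi^+\le(1-\theta)\Psi+\beta E\|\xi\|^2$.*

*Proof.* Translate so that $\bar x=0$ and $\varphi(0)=0$. First let $\xi=0$, and put $g=\nabla\varphi(u)$ and $c=(1-\theta)z+\theta u$. Then $z^+=c-\theta g/\alpha$ and $\theta c=u-(1-\theta)x$. Using $\varphi(x^+)\le\varphi(u)-\|g\|^2/(2\beta)$ and convexity of $\|\cdot\|^2$, we get

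$$\Psi^+\le(1-\theta)\Big[\varphi(u)+g^T(x-u)+\frac\alpha2\|z\|^2\Big]+\theta\Big[\varphi(u)-g^Tu+\frac\alpha2\|u\|^2\Big]\le(1-\theta)\Psi .$$

As a function of $\xi$, the quantity $\Psi^+$ is nonnegative, convex and $2\beta$-smooth. The first claim now follows from (8), and the second from the quadratic upper bound at $\xi=0$. ■

We call the parameters *admissible* if $R\le\rho\le2R$ and one of the following holds:

- $j=0$ and $T\le\sigma\le2T$;
- $1\le j\le1+\log_2R$, $\ 128j\le m\le N$, and $\tau_{j,m}\le\sigma\le2\tau_{j,m}$.

In the second case,

$$\sum_{j<i\le j+m}\mu\kappa_i\le\Lambda,\qquad \mu\kappa_i\le\frac\Lambda m\quad\text{for } i>j+m. \tag{9}$$

A flagged worker has $\mu\kappa_i>\Lambda$. Therefore $\mathcal H\subseteq\{1,\dots,j\}$ throughout the run.

Call a step of Algorithm 1 *productive* if it flags a new worker or reduces $F(w)-\min F$ by at least one half.

**Lemma 3.2.** *Let A1 hold and let the parameters be admissible. Given the past, each step is productive with probability at least $1/2$.*

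*Proof.* The function $F$ is $\lambda$-strongly convex and $M$-smooth. Put $\gamma=\Lambda/\lambda=1/(256(j+1))$.

*The case $j=0$.* Let $\bar x$ minimize $F$, and let $\Gamma=F-F(\bar x)$. Every $g_i$ is $\Lambda$-smooth, so (7) gives

$$\sum_i\|\nabla g_i(x)-\nabla g_i(\bar x)\|^2\le2\Lambda\Gamma(x).$$

Hence the unbiased estimate $\nabla F_S(u)$ has variance at most

$$\frac1q\sum_i\|\nabla g_i(u)-\nabla g_i(w)\|^2\le\frac{4\Lambda}q\big(\Gamma(u)+\Gamma(w)\big).$$

We have $\|u-x\|\le q\|z-x\|\le2q\sqrt{2\Psi/\lambda}$, so (8) yields $\Gamma(u)\le9\Psi$. Also $4\Lambda/(qM)=q/64$. Lemma 3.1 therefore gives

$$E\Psi^+\le\Big(1-\frac q2\Big)\Psi+\frac q{64}\Gamma(w).$$

Initially $\Psi\le2\Gamma(w)$, and $h\ge6/q$. Thus

$$E\Gamma(w^+)\le\Big(2e^{-3}+\frac1{32}\Big)\Gamma(w)\le\frac14\Gamma(w),$$

and Markov's inequality proves the claim.

*The case $j\ge1$.* The accepted sample contains $\mathcal H$, and it contains each other worker independently with probability $1/m$. Define

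$$U=\{1,\dots,j\}\setminus\mathcal H,\qquad F^U=F-\sum_{i\in U}B_i,\qquad \Gamma=F^U-\min F^U,\qquad \Delta=\Gamma(w).$$

The function $F^U$ is $\lambda$-strongly convex and $M$-smooth. It lies below $F$ and agrees with $F$ at $w$, so $\Delta\ge F(w)-\min F$.

Let $w_S$ minimize $F_S$, and let $d_S=F_S(w)-F_S(w_S)$ be the decrease predicted by the model. Expand $F_S$ around $w_S$, and apply (7) and (9), using $\nabla B_i(w)=0$. This gives

$$d_S\ge\frac\lambda2\|w-w_S\|^2+\frac m{2\Lambda}\sum_{i>j+m}a_i\|\nabla B_i(w_S)\|^2. \tag{10}$$

Since all the $B_i$ are nonnegative, (6) implies

$$F^U(w_S)-F_S(w_S)\le\sum_{j<i\le j+m}B_i(w_S)+\sum_{i>j+m}(1-a_i)B_i(w_S). \tag{11}$$

By (9) and (10), the first sum is at most $\gamma d_S$.

For the second sum, fix $i>j+m$ and write $w'=w_{S\cup\{i\}}$. Conditional on $i\in S$, the sample has the law of $S\cup\{i\}$. Hence

$$E[a_i\psi(w_S)]=E\psi(w')\quad\text{for every function }\psi. \tag{12}$$

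If $i\notin S$, then $\nabla F_S(w')=-m\nabla B_i(w')$. Strong convexity then gives $\|w_S-w'\|\le(m/\lambda)\|\nabla B_i(w')\|$, and this is trivially true if $i\in S$. As $B_i$ is $(\Lambda/m)$-smooth,

$$B_i(w_S)-B_i(w')\le\frac m\lambda\Big(1+\frac\gamma2\Big)\|\nabla B_i(w')\|^2.$$

Take expectations, apply (12) on both sides, sum over $i$, and use (10). The second sum in (11) then has mean at most $(2+\gamma)\gamma\,Ed_S$. Since $F_S(w)=F(w)$, we obtain

$$EF^U(w_S)\le F(w)-(1-4\gamma)Ed_S. \tag{13}$$

The event $S\cap U=\emptyset$ has probability at least $1-j/m$. Conditional on it, the mean of $F_S(x)$ equals $F^U(x)$ for every $x$. Taking $x$ to be the minimizer of $F^U$, and using $d_S\ge0$, we get $Ed_S\ge(1-j/m)\Delta$. With (13), this gives

$$E\Gamma(w_S)\le\Big(4\gamma+\frac jm\Big)\Delta\le\frac\Delta{64}.$$

The function $F_S$ is smooth with constant $\lambda+\mu+\mu\sum_ia_i\kappa_i$, whose mean is at most $M$. By Markov's inequality, with probability at least $1/2$ we have both that $\Gamma(w_S)\le\Delta/16$ and that $F_S$ is $4M$-smooth. Assume that both hold.

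Strong convexity of $F^U$ gives $\|w-w_S\|^2\le4\Delta/\lambda$. Lemma 3.1 and the choice of $h$ give

$$\|w^+-w_S\|^2\le\frac5{q^2}e^{-hq/2}\|w-w_S\|^2\le\frac{q^2}{32}\cdot\frac{4\Delta}\lambda=\frac\Delta{8M}.$$

By (8), $\Gamma(w^+)\le\Delta/4$, and so $\|w^+-w\|^2\le9\Delta/(2\lambda)$. If no new worker is flagged, then

$$F(w^+)\le F^U(w^+)+\frac{j\Lambda}2\|w^+-w\|^2\le F(w)-\frac34\Delta+\frac94j\gamma\Delta\le F(w)-\frac\Delta2 .$$

In either case the step is productive. ■

**Theorem 3.3.** *Let A1 hold.*

*(a) With admissible parameters, Algorithm 2 returns an $\varepsilon$-solution at expected cost $\tilde O(\Phi_0)$ if $j=0$, and $\tilde O(\Phi_{j,m})$ if $j\ge1$. For $j=0$ it is predetermined and memoryless.*

*(b) Algorithm 3 returns an $\varepsilon$-solution at expected cost $\tilde O(\Phi)$.*

*Proof.* (a) Let $\varphi(y)=\min_x\{f(x)+\frac\lambda2\|x-y\|^2\}$, and let $P(y)$ be the minimizing point. The function $\varphi$ is $\lambda$-smooth and $(\mu/2)$-strongly convex, its minimizer is $x^*$, and $P(y)=y-\nabla\varphi(y)/\lambda$. Algorithm 2 is therefore the iteration (5) for $\varphi$, with $\xi=w-P(y)$. The test in S2 ensures that

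$$\|\xi\|\le\frac{\|\nabla F(w)\|}\lambda\le\frac{\theta^2}6\|y-P(y)\|\le\frac{\theta^2}6\|y-x^*\|\le\frac{\theta^2}6\sqrt{\frac{4\Psi}\mu}.$$

Thus $\sqrt\lambda\|\xi\|\le\frac\theta4\sqrt\Psi$, and Lemma 3.1 gives $\sqrt{\Psi^+}\le(1-\theta/4)\sqrt\Psi$ for every outcome. Initially $\Psi\le\lambda\|x^*\|^2$. Moreover, $\|\nabla f(x)\|\le\mu R^2\sqrt{4\Psi/\mu}$ and $\|\nabla f(0)\|\ge\mu\|x^*\|$. Hence at most $\tilde O(1/\theta)=\tilde O(\sigma)$ subproblems are visited.

Within a subproblem, the gap $F(w)-\min F$ never increases, and the test in S2 holds after $O(\log(2/(\theta q)))$ halvings. At most $j$ steps flag a new worker. So there are at most $\tilde O(\sigma)$ productive steps in the whole run. By Lemma 3.2, the expected number of all steps is at most twice this bound.

We have $1/q\le1+\rho/\sigma$, so $h=\tilde O(R/\sigma)$. For $j=0$, the conditional expected cost of a step is

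$$O\big(s+N+h(s+qN)\big)=\tilde O(N+sR/\sigma).$$

For $j\ge1$, Wald's identity bounds the expected cost of the draws in S3 by $O(m^j(s+N/m))$, which also covers the two full rounds. Holding the sample costs at most $h(s+j+N/m)$ in expectation. Multiplying by $\tilde O(\sigma)$ gives both cost bounds.

For $j=0$, every step uses the same sequence of probabilities, and no sample needs to be held.

(b) We first show that some admissible tuple, with $m,\sigma,\rho$ powers of two, has expected cost $\tilde O(\Phi)$. This is clear if $\Phi=\Phi_0$. Otherwise $\Phi=\Phi_{j,m}$ with $j\le1+\log_2R$, by (4). Rounding $m$ down to a power of two at most doubles $\Phi_{j,m}$. If the rounded value is at least $128j$, we use this pair $(j,m)$. If not, then $2\Phi\ge(s+N)R/(128j)\ge\Phi_0/(128j)$, and we use $j=0$.

Next, $\mu\le\nu\le\mu R^2$. So there is $\mu'\in(\mu/2,\mu]$ for which $\nu/\mu'$ is a power of two in $[1,2R^2]$. Assumption A1 also holds with $\mu'$ and $L_i'=L_i+\mu-\mu'$. The corresponding ratios satisfy $\kappa_i'\le2\kappa_i+1/N$. Hence every $\tau(G)$, and therefore $\Phi$, grows by a factor of at most $\sqrt2$.

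Consequently there is one tuple with expected cost at most $W_0=\tilde O(\Phi)$ that is tried in every stage with $2^l\ge4\max\{W_0,\Phi\}$. Each such stage fails with conditional probability at most $1/4$. Stage $l$ costs $O(l^52^l)$, because a run overshoots its limit by at most $s+N\le2^l$. Summing over the stages gives $\tilde O(\Phi)$. A returned point is always an $\varepsilon$-solution, since it has been checked in a full round. ■

### 3.2 Lower bound

Fix $\mu$ and $L_1,\dots,L_N$, all known to the method, and let $\varepsilon\le1/(2R^2)$. Every $\varepsilon$-solution $x$ then satisfies $\|\nabla f(x)\|\le\mu\|x^*\|/2$, and therefore

$$\|x-x^*\|\le\frac12\|x^*\|,\qquad f(x)-f(x^*)\le\frac\mu8\|x^*\|^2. \tag{14}$$

A run *succeeds within $W$* if it returns an $\varepsilon$-solution at total cost at most $W$. A method *has budget $W$* if it succeeds within $W$ with probability at least $2/3$ on every instance satisfying A1. Below, we count only the rounds completed within the cost $W$.

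A *chain* is a sequence $G_1,\dots,G_D$ of subsets of $\mathcal N$, with $D\ge1$, such that

$$\sum_{t=1}^D\kappa(G_t)^{-1/2}\le\frac18 .$$

Its terms are called links. We attach a *counter* to each run. It starts at $0$, and it moves from $t<D$ to $t+1$ in a round whose sample meets $G_{t+1}$. It moves at most once per round.

**Lemma 3.4.** *Fix a chain and a number $W$. For all sufficiently large $n$ there is a random instance satisfying A1 on which every method has probability at most $1/10$ of succeeding within $W$ with its counter below $D$.*

*Proof.* Choose $D$ disjoint blocks of $n'$ coordinates, and let $x^{(t)}$ denote the part of $x$ in block $t$. Let $v_t$ be a uniformly distributed unit vector in block $t$, chosen independently for each $t$. Put

$$d_t=\kappa(G_t)^{-1/2},\qquad d_{D+1}=0,\qquad \omega_t=\sqrt{d_t+d_{t+1}},\qquad \delta=\frac1{2(D+1)}.$$

Let $u_0\equiv1$ and $u_t(x)=v_t^Tx/\omega_t$, and define the half-spaces

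$$H_t=\{x:\ u_{t-1}(x)-u_t(x)\le\delta\},\qquad t=1,\dots,D.$$

Let $C_i^{\rm odd}$ be the intersection of the unit ball with all $H_t$ such that $t$ is odd and $i\in G_t$. Define $C_i^{\rm even}$ in the same way. The instance is

$$f_i(x)=\frac\mu2\|x\|^2+\frac{L_i}4\Big(\operatorname{dist}(x,C_i^{\rm odd})^2+\operatorname{dist}(x,C_i^{\rm even})^2\Big).$$

The point $x^\circ=\sum_t\omega_tv_t$ has norm at most $1/2$ and lies in the interior of all these convex sets. So A1 holds, $f(x^*)\le\mu/8$, and $\|x^*\|\le1/2$. By (14), every $\varepsilon$-solution has $f(x)<\mu/4$, and in particular $\|x\|<1$.

We claim that every $\varepsilon$-solution also has $u_D(x)>\delta$. Let $\Delta_t=\max\{0,u_{t-1}(x)-u_t(x)-\delta\}$. The gradient of $u_{t-1}-u_t$ has squared norm at most $2/d_t$, so $\operatorname{dist}(x,H_t)^2\ge d_t\Delta_t^2/2$. Half-spaces of the same parity have orthogonal normals, so their squared distances add. By the Cauchy–Schwarz inequality,

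$$f(x)\ge\frac\mu8\sum_t\kappa(G_t)d_t\Delta_t^2=\frac\mu8\sum_t\frac{\Delta_t^2}{d_t}\ge\mu\Big(\sum_t\Delta_t\Big)^2 .$$

If $u_D(x)\le\delta$, then $\sum_t\Delta_t\ge1/2$ and $f(x)\ge\mu/4$. This proves the claim.

Now consider a modified run, stopped at cost $W$. When a point is broadcast with the counter at $t$, the replies are computed with all $H_{t'}$, $t'\ge t+2$, deleted.

Fix $t$, and condition on the other directions and on all random choices of the master and the workers. Before the counter reaches $t$, the modified replies depend on $v_t$ only through the numbers $v_t^Tx$. Indeed, a gradient involving $H_t$ is first returned in the round that moves the counter to $t$. Function values depend only on $\|x\|$ and on the products of $x$ with the directions.

Consider the points chosen while the counter is below $t$, including the output if it is chosen then. There are at most $Q=\lceil2W\rceil+1$ of them. Orthonormalize their $t$-th blocks in order. Given the earlier products, the remaining component of $v_t$ has a uniformly distributed direction. Hence the projection of $v_t$ onto the span of these blocks has expected squared norm at most $Q/(n'-Q)$. For large $n'$, Markov's inequality and a union bound show that, with probability at least $9/10$,

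$$|u_t(x)|\le\frac\delta2\|x^{(t)}\|\quad\text{for every }t\text{ and every }x\text{ chosen while the counter is below }t. \tag{15}$$

Assume (15). We show that the modified replies are the true ones. Let $x$ be broadcast with the counter at $t$. Let $z$ be its projection onto the modified version of $C_i^{\rm odd}$ or $C_i^{\rm even}$, and let $H_{t'}$ be a half-space deleted from that set. The retained half-spaces have the same parity as $t'$, so they do not involve the blocks $t'-1$ and $t'$. By the optimality conditions for the projection, $z$ is a scalar multiple of $x$ on these two blocks. Since $t'-1>t$ and $\|z\|\le1$, (15) gives $|u_{t'-1}(z)|\le\delta/2$ and $|u_{t'}(z)|\le\delta/2$. Thus $z\in H_{t'}$. It follows that $z$ is also the projection onto the true set, so the values and gradients agree.

On the event (15), the two runs therefore coincide. If the counter stays below $D$, the output has either $\|x\|\ge1$ or $u_D(x)\le\delta$. It is then not an $\varepsilon$-solution. ■

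An *epoch* consists of a draw and the subsequent rounds in which that sample is held.

**Lemma 3.5.** *Let $Z$ be the number of epochs within the cost $W$ whose sample contains worker 1. Then $EZ\le W/N$. If the method has budget $W$, then $W\ge\max\{s,N/3\}$.*

*Proof.* Given the past and the size of a newly drawn sample $S$, worker 1 belongs to $S$ with probability $|S|/N$. The same information determines whether this round fits within $W$. Summing over the draws gives $EZ\le W/N$.

Now take $f_1=\frac\mu2\|x\|^2\pm N\mu e^Tx$, where $e$ is a unit vector, and $f_i=\frac\mu2\|x\|^2$ for $i>1$. By (14), the two instances have no common $\varepsilon$-solution. The two runs coincide until worker 1 becomes active. Their success probabilities sum to at least $4/3$, so worker 1 must become active within $W$ with probability at least $1/3$. Both inequalities follow. ■

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. Fix $N$, $s$, $\mu$ and $L_1,\dots,L_N$, let $\varepsilon\le1/(2R^2)$, and let $n$ be sufficiently large in terms of $N$, $s$ and the $\kappa_i$. Suppose that a method has budget $W$ on the class A1. Then:*

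*(a) $W\ge c\,\Phi/\log^5(2\Phi)$;*

*(b) if the method is predetermined or memoryless, then $W\ge c\,\Phi_0$.*

*Proof.* (a) We may assume $W\le\Phi$. Put $b=16+\lceil\log_2\Phi\rceil$ and $A=9b^2$. If $R\le A$, then (3) and Lemma 3.5 give $\Phi\le4AW$, as required. So let $R>A$.

*The chain.* Call the following sets *teams*: $\mathcal N$ itself, and the intervals

$$I_{a,l}=\{(l-1)2^a+1,\dots,l2^a\}\cap\mathcal N,\qquad 0\le a\le\log_2N,\quad 1\le l\le b.$$

Since $N\le\Phi$, there are at most $b^2$ teams. Give team $G$ exactly $n_G=\lfloor\sqrt{\kappa(G)}/(8b^2)\rfloor$ links, placed at the positions $i/(n_G+1)$, $i=1,\dots,n_G$. List all the links by increasing position, breaking ties arbitrarily. The result is a chain, and

$$\frac1{n_G+1}\le\frac A{\tau(G)}\quad\text{for every team }G.$$

Let $\pi$ be the position of the last link passed by the counter, with $\pi=0$ at the start. The construction has three properties.

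- One round increases $\pi$ by at most $A/R$.
- Consecutive rounds whose samples all miss a team $G$ increase $\pi$ by at most $A/\tau(G)$ in total.
- The last link has position at least $1/2$.

For the first two, observe that no link of $\mathcal N$, respectively of $G$, lies strictly between the old and the new position. The third holds because $R>A$ forces $n_{\mathcal N}\ge1$.

*Typical draws.* For a draw with probability $p$, put $m=\min\{N,\lfloor1/p\rfloor\}$, with $m=N$ if $p=0$. Then $p\le1/m$ and $N/m\le\max\{1,2pN\}$. Call the sample $S$ *typical* if

$$s+N/m\le17b\,(s+|S|) \tag{16}$$

and, in case $m\ge16$, also

$$|S\cap\{1,\dots,b+m\}|<b. \tag{17}$$

Inequality (16) is automatic if $pN\le8b$. Otherwise it can fail only if $|S|<pN/2$, which has probability at most $e^{-b}$ by Chernoff's bound. For $m\ge16$, inequality (17) fails with probability at most

$$\binom{b+m}b m^{-b}\le(e/8)^b\le2^{-b}.$$

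There are at most $W\le\Phi$ epochs. So the event $\mathcal E$ that all their samples are typical has probability at least $1-2^{-15}$.

We bound the increase of $\pi$ on $\mathcal E$ for three classes of epochs, which together cover all epochs.

*Class 1: $(s+|S|)R\ge\Phi/(272b)$.* These epochs contain at most $272bRW/\Phi$ rounds. They contribute at most $272bAW/\Phi$.

*Class 2: $1\notin S$.* Since $\Phi\le\Phi_0$, either $sR\ge\Phi/2$ or $NT\ge\Phi/2$. In the first case there are at most $W/s$ rounds, and they contribute at most $2AW/\Phi$. In the second case, these epochs form at most $Z+1$ stretches of consecutive rounds that miss the team $\{1\}$. By Lemma 3.5, their expected contribution is at most

$$\frac AT\Big(1+\frac WN\Big)\le\frac{4AW}{NT}\le\frac{8AW}\Phi .$$

*Class 3: all other epochs.* By (16), such an epoch satisfies

$$(s+N/m)R<\Phi/16. \tag{18}$$

By (3), this implies $m>16$, so (17) applies. Also $S\ne\mathcal N$, since a full sample belongs to Class 1. Let $j+1$ be the first worker missing from $S$. Then $1\le j<\min\{b,N\}$.

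Let $\chi$ be the largest value of $\tau(G)$ over the teams missed by $S$. We claim that

$$\tau_{j,m}\le b\chi. \tag{19}$$

The team $\{j+1\}$ is missed, so $1+\sum_{j<i<b}\kappa_i\le b\chi^2$. Next, suppose $b2^a\le\min\{N,b+m\}$. By (17), $S$ misses one of the $b$ disjoint teams $I_{a,1},\dots,I_{a,b}$. Since the $\kappa_i$ are nonincreasing, $2^a\kappa_{b2^a}\le\chi^2$. Therefore

$$\sum_{b2^a\le i<b2^{a+1}}\kappa_i\le b\chi^2 .$$

At most $b-1$ such ranges cover the workers $b,\dots,\min\{N,b+m\}$. Adding these bounds proves (19).

From $\Phi\le\Phi_{j,m}$ and (18), we have $(s+N/m)m^j\tau_{j,m}\ge\Phi/2$. So the epoch increases $\pi$ by at most

$$\frac A\chi\le\frac{Ab}{\tau_{j,m}}\le Y:=\frac{2Ab\,(s+N/m)}\Phi\sum_{1\le i<\min\{b,N\}}m^i\,\mathbf 1\big[\{1,\dots,i\}\subseteq S\big].$$

The variable $Y$ is defined for every draw. Because $p\le1/m$, its mean given the past is at most $2Ab^2(s+N/m)/\Phi$. Sum $Y$ over the draws for as long as the running total of $s+N/m$ stays at most $17bW$. This condition is decided before each draw, so the sum has mean at most $34Ab^3W/\Phi$. By (16), on $\mathcal E$ the sum includes every epoch within the budget.

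*Conclusion.* Adding the three classes, the final position satisfies

$$E[\pi\mathbf 1_{\mathcal E}]\le(272b+8+34b^3)\frac{AW}\Phi\le\frac{324\,b^5W}\Phi .$$

By Lemma 3.4, the counter reaches the last link with probability at least $2/3-1/10$. The left side is therefore at least $\frac12(2/3-1/10-2^{-15})\ge1/4$. This proves (a).

(b) We may assume $W\le\Phi_0$. First take $D=\lfloor\sqrt{\kappa(\mathcal N)}/8\rfloor$ links, all equal to $\mathcal N$. Lemmas 3.4 and 3.5 give

$$W\ge s\max\{1,D\}\ge sR/18 .$$

Next, let $Z'$ be the number of rounds within the budget in which worker 1 is active. For a memoryless method $Z'=Z$, so $EZ'\le W/N$. For a predetermined method, continue the activation process, regardless of stopping, for as long as the total cost of its rounds is at most $W$. This process is symmetric in the workers, so again $EZ'\le W/N$.

Now take $D=\lfloor\sqrt{\kappa_1}/8\rfloor$ links, all equal to $\{1\}$. If $D\ge1$, Lemma 3.4 gives $P(Z'\ge D)\ge1/2$. Together with Lemma 3.5,

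$$W\ge N\max\{1/3,D/2\}\ge NT/54 .$$

The two bounds prove (b). ■

**Remark.** Part (a) applies to every rule for updating $p_k$, every search direction and every line search. In particular, it covers the whole framework of [3].

## 4 Comparison of the sampling schemes

In this section, the optimal cost means the least budget on the class A1, in sufficiently high dimension and with $\varepsilon\le1/(2R^2)$. By Theorems 3.3 and 3.6 and Markov's inequality, it equals $\tilde\Theta(\Phi)$ over all methods. It equals $\tilde\Theta(\Phi_0)$ over predetermined methods, and also over memoryless ones.

We first identify a broad situation in which feedback does not help.

**Corollary 4.1.** *Let $J=\min\{N,2+\lceil\log_2R\rceil\}$. If $L_J\ge\eta L_1$ for some $\eta\in(0,1]$, then $\Phi\ge\sqrt\eta\,\Phi_0$. In particular, if all the $L_i$ are equal, then a predetermined method is optimal up to logarithmic factors, for every $s$.*

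*Proof.* If $\Phi_{j,m}<\Phi_0$, then $j+1\le J$ by (4). Hence

$$\Phi_{j,m}\ge sR+N\tau(\{j+1\})\ge sR+\sqrt\eta\,NT.\qquad ■$$

Thus a worst-case analysis with one known common smoothness constant cannot show more than a logarithmic advantage of feedback. The situation changes when a few workers are much less smooth than the rest.

**Corollary 4.2.** *Fix $j\ge1$, and let $s=1$ and $N\ge2j$. Suppose that $\kappa_1=\dots=\kappa_j=K$ and $\kappa_i=1$ for $i>j$, where $N\le K\le N^{2j+1}$. Then, with constants depending only on $j$,*

$$\Phi\asymp N K^{\frac12-\frac1{2j+1}},\qquad \Phi_0\asymp NK^{\frac12}.$$

*Proof.* Here $R\asymp T\asymp\sqrt K$, which gives $\Phi_0$. For $i<j$ we have $\Phi_{i,m}\ge N\sqrt K$. Since $\tau_{j,m}\asymp\sqrt m$,

$$\Phi_{j,m}\asymp\frac Nm\big(\sqrt K+m^{j+1/2}\big).$$

For $i>j$, the quantity $\Phi_{i,m}$ is at least the right side. That expression is minimized, up to a constant factor, at $m\asymp K^{1/(2j+1)}\le N$. ■

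For $K=N^2$, the optimal costs are as follows, up to logarithmic factors and constants depending on $j$. The last row uses the bound of [19] quoted in the introduction.

| Control available to the master | $j=1$ | $j=2$ | Fixed $j$ |
|---|---|---|---|
| Predetermined $p_k$, holding allowed | $N^2$ | $N^2$ | $N^2$ |
| Feedback through $p_k$, no holding | $N^2$ | $N^2$ | $N^2$ |
| Feedback through $p_k$, holding allowed | $N^{4/3}$ | $N^{8/5}$ | $N^{2-2/(2j+1)}$ |
| Individual addressing | $N$ | $N$ | $N$ |

Feedback and holding together save a power of $N$, although neither does so alone. In [3], the rule that an unchanged $p_k$ preserves the sample serves to prove that the full sample is eventually reached. The table shows that it is also what allows feedback to reduce the worst-case cost. The last two rows show that scalar control can still be polynomially more expensive than addressing.

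## 5 Conclusion

For smooth strongly convex components in high dimension, formula (2) gives the worst-case cost of accurate minimization under scalar feedback, up to logarithmic factors. It holds for every list of smoothness constants and every relative price of rounds and messages. The method that attains it needs none of these smoothness constants. It uses function values to find the few workers that a random sample cannot represent, waits for a sample that contains them, and holds that sample.

We have not optimized the constants or the logarithmic factors, and we make no claim about practical performance. We also give no upper bound for the particular update rule of [3]. Two natural questions remain: the corresponding formula for nonconvex components, and the optimal cost when the master sees only sample averages instead of labelled replies.
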